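# A pseudospectral convergence bound for randomized QMR on complex symmetric linear systems in floating-point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund's quasi-minimal residual (QMR) method solves $Ax=b$, $A=A^T$, by three-term recurrences. He proved that it minimizes the residual for shifted real symmetric matrices, real starting residuals, and exact arithmetic. We prove a convergence bound for every nonsingular complex symmetric matrix in the presence of rounding errors. It concerns a randomized variant, in which $b$ and the diagonal of $A$ are slightly perturbed and the Lanczos vector $v_0$ is small and random. Let $A$ be $n\times n$, $\|A\|\le1$, $\|b\|=1$, and $\varepsilon\le1/\|A^{-1}\|$. With probability at least $1-\delta$, the first $K$ residuals satisfy the $\varepsilon$-pseudospectral bound known for exact GMRES, up to a factor polynomial in $N=nK/(\varepsilon\delta)$ and an additive term $\varepsilon\|A^{-1}\|$. A mantissa of $O(\log N)$ bits suffices.

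We also extend Freund's comparison of MINRES for the equivalent real system with CG for the normal equations. In exact arithmetic, for any right-hand side multiplied by a random phase, $k$ steps of the former gain at most a factor $\sqrt{2(k+1)}$, in geometric mean, over $\lfloor k/2\rfloor$ steps of the latter. This is sharp for odd $k$.

**Key words.** complex symmetric matrices, Lanczos algorithm, quasi-minimal residual property, rounding errors, formal orthogonal polynomials

**AMS subject classifications.** 65F10, 65G50

## 1. Introduction

Discretizations of damped wave problems lead to linear systems

$$Ax=b,\qquad A=A^T\in\mathbb C^{n\times n}.\tag{1.1}$$

For these, Freund [6] introduced the QMR method, which needs one product with $A$ per step and a fixed number of vectors. His Theorem 4.4 shows that QMR has the minimal residual (MR) property if $A=T+i\sigma I$ with $T$ real symmetric and the starting residual is real. For other matrices he assumes that the Lanczos recursion does not break down. His Theorem 5.1 identifies the incurable breakdowns for diagonalizable $A$.

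The published bounds for general matrices that we know depend on the run itself. The bound of Freund and Nachtigal [7] contains a condition number associated with the Lanczos matrix, and Nachtigal's comparison with GMRES [13] contains that of the Lanczos basis. Joubert [11] studied when exact breakdowns are absent for generic starting vectors, which does not control these numbers. In finite precision, Bai [1] assumes that no near-breakdown occurs, and the residual bounds of Tong and Ye [16] involve the computed basis and tridiagonal matrix. The Hermitian theory is more complete. Greenbaum [8] showed that rounding errors act like a spreading of the eigenvalues over tiny intervals, and Chen and Trogdon [3] proved forward stability for regular spectral distributions.

The standard a priori bound for exact GMRES applied to a nonnormal matrix is a multiple of $E_k(\Lambda_\varepsilon(A))$ [14], where

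$$E_k(S):=\min_{q\in\Pi_k,\ q(0)=1}\ \max_{z\in S}|q(z)|,\qquad \Lambda_\varepsilon(A):=\{z\mid\sigma_{\min}(zI-A)\le\varepsilon\}.\tag{1.2}$$

In this paper, we show that a randomized QMR method attains this bound in floating-point arithmetic, up to a polynomial factor and a prescribed small additive term. No assumption is made on the Jordan structure of $A$, on the direction of $b$, or on near-breakdowns. The main step is to show that the recursion generates orthogonal polynomials for a complex measure $\mu$ on $n$ tiny segments, and that these polynomials remain polynomially bounded in $L^2(|\mu|)$.

Section 2 states the algorithm and the main theorem. Sections 3 and 4 treat the algebra of the recursion and its distance from breakdown. Section 5 studies $\mu$, and Section 6 completes the proof. Section 7, which is independent of the others, replaces the symmetry hypothesis of [6, Theorem 6.4] by a random phase. Section 8 contains concluding remarks.

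Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Pi_k$ is the set of complex polynomials of degree at most $k$. The letter $C$ denotes positive absolute constants, which may change at each occurrence. They never depend on the constants $C_1,C_2$ of Theorem 2.2.

## 2. A QMR algorithm with a random start

Let $V_k=[v_1\ \cdots\ v_k]$. Let $\tilde T_k$ be the $(k+1)\times k$ tridiagonal matrix whose $j$th column has the entries $\beta_j,\alpha_j,\beta_{j+1}$ in rows $j-1,j,j+1$, with $\beta_1$ omitted.

**Algorithm 2.1** (parameters $\varepsilon,\eta>0$).

(1) *Start:*

- Draw $\zeta=(\zeta_1,\zeta_2,\zeta_3)$ uniformly from the unit ball of $\mathbb C^{3n}$.
- Set $B=A+\frac\varepsilon8\operatorname{diag}(\zeta_1)$, $\tilde v_1=b+\frac\varepsilon8\zeta_2$, and $v_0=\eta\zeta_3$.
- Set $\beta_1=(\tilde v_1^T\tilde v_1)^{1/2}$ and $x_0=p_0=p_{-1}=0$.

(2) *For $k=1,\dots,K$ do:*

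- Set $v_k=\tilde v_k/\beta_k$ and $\alpha_k=v_k^T(Bv_k-2\beta_kv_{k-1})$.
- Set $\tilde v_{k+1}=Bv_k-\alpha_kv_k-\beta_kv_{k-1}$ and $\beta_{k+1}=(\tilde v_{k+1}^T\tilde v_{k+1})^{1/2}$.
- Update the Givens QR factorization of $\tilde T_k$ as in [6, (4.15)]. Let $R_k=[r_{ij}]$ be the triangular factor and $\tau_k$ the $k$th entry of the rotated vector $\beta_1e_1$.
- Set $p_k=(v_k-r_{k-1,k}p_{k-1}-r_{k-2,k}p_{k-2})/r_{kk}$ and $x_k=x_{k-1}+\tau_kp_k$.

In exact arithmetic,

$$x_k=V_kz_k,\qquad\text{where } z_k\text{ minimizes }\|\beta_1e_1-\tilde T_kz\|.\tag{2.1}$$

For $\zeta=0$ one has $v_k^Tv_{k-1}=0$, and the method is Freund's Algorithm 4.2 with unit weights.

We use the following model with unit roundoff $\mathsf u$. Each stored input, complex arithmetic operation, modulus, and square root (on either branch) has relative error at most $\mathsf u$. A product $Av$ has error at most $\mathsf u\|v\|$. There is no underflow or overflow. The errors are otherwise arbitrary and may depend on $\zeta$. Computed quantities carry a hat.

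**Theorem 2.2.** *There are absolute constants $C_1,C_2,C_3$ with the following property. Let $A=A^T$ be a nonsingular $n\times n$ matrix, $n\ge2$, with $\|A\|\le1$, and let $\|b\|=1$. Let $K\ge1$, $0<\delta<1$, $0<\varepsilon\le1/\|A^{-1}\|$, and*

$$N:=\frac{nK}{\varepsilon\delta},\qquad 0<\eta\le N^{-C_1},\qquad \mathsf u\le\eta^{C_2}.$$

*Then, with probability at least $1-\delta$, for all admissible rounding errors, Algorithm 2.1 does not break down and*

$$\|b-A\hat x_k\|\le\eta^{-C_3}E_k(\Lambda_\varepsilon(A))+\varepsilon\|A^{-1}\|,\qquad k=1,\dots,K.\tag{2.2}$$

For $\eta=N^{-C_1}$, the factor in (2.2) is a fixed power of $N$, and $O(\log N)$ bits suffice. If $E_k(\Lambda_\varepsilon(A))\le2\omega^k$ with $\omega<1$, the residual is then at most $2\varepsilon\|A^{-1}\|$ for all $k\le K$ with $k\ge C\log N/\log(1/\omega)$. The algorithm uses no information about the shape of $\Lambda_\varepsilon(A)$.

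The theorem also applies to a general nonsingular matrix $A_0$. Indeed, $A_0\oplus A_0^T$ is unitarily similar to the complex symmetric matrix

$$\frac12\begin{bmatrix}A_0+A_0^T&i(A_0-A_0^T)\\-i(A_0-A_0^T)&A_0+A_0^T\end{bmatrix},$$

which therefore has the same pseudospectra as $A_0$.

## 3. The Lanczos recursion with a nonzero vector $v_0$

In Sections 3–5, the arithmetic is exact. We regard the recursion as a map on the pairs $s_j:=(v_{j-1},\tilde v_j)$. For $s=(w,y)\in\mathbb C^{2n}$, set

$$\Phi(w,y):=\Big(\frac{y}{y^Ty},\ (B-\alpha I)y-(y^Ty)w\Big),\qquad\alpha:=\frac{y^TBy}{y^Ty}-2w^Ty,$$

and $S_t(w,y):=(tw,y/t)$. The maps $\Phi$ and $S_t$ commute, and

$$s_{j+1}=S_{\beta_j}\Phi(s_j),\qquad s_j=S_{t_j}\Phi^{j-1}(s_1),\qquad t_j:=\beta_1\cdots\beta_{j-1}.\tag{3.1}$$

Maps of this kind are familiar as discrete Neumann systems [12]. Their connection with continued fractions and Hankel determinants is also known; see [10]. We derive the identities we need directly.

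With $G(z):=(zI-B)^{-1}$, associate with a pair $(w,y)$ the rational functions

$$a:=w^TGw,\qquad h:=1+2w^TGy,\qquad c:=y^TGy,\qquad\Delta:=h^2-4ac.$$

Unless stated otherwise, they refer to $s_1=(w,y)$. Let $m(z)=\sum_{l\ge0}\mu_lz^{-l-1}$ be the solution of

$$am^2-hm+c=0\tag{3.2}$$

that vanishes at infinity. Define the linear functional $\mathcal L$ by $\mathcal L(z^l)=\mu_l$, and set $H_j:=\det[\mu_{i+l}]_{i,l=0}^{j-1}$, $H_0:=1$. Induction in $m=c-(h-1)m+am^2$ shows that $\mu_l$ is a polynomial in $(B,w,y)$ of degree at most $2l+2$. Hence $\deg H_j\le2j^2$.

Finally, let $\pi_j(z)$ and $\chi_j(z)$ be the solutions of

$$\beta_{j+1}f_{j+1}=(z-\alpha_j)f_j-\beta_jf_{j-1}\tag{3.3}$$

with $\pi_0=0$, $\pi_1=1/\beta_1$ and $\chi_0=1$, $\chi_1=0$. Then $\pi_j$ has degree $j-1$ and leading coefficient $1/t_{j+1}$, and $\deg\chi_j\le j-2$.

**Proposition 3.1.** *The maps $\Phi$ and $S_t$ preserve the symplectic form $\sum_l dy_l\wedge dw_l$. If $\beta_1\cdots\beta_j\ne0$, then:*

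*(a) The pairs $s_1$ and $s_j$ have the same function $\Delta$, and*

$$c\pi_j^2+h\pi_j\chi_j+a\chi_j^2=v_j^TGv_j.\tag{3.4}$$

*(b) $\mathcal L(\pi_j^2)=1$, $\mathcal L(\pi_i\pi_j)=0$ for $i<j$, and $H_j/H_{j-1}=(\beta_1\cdots\beta_j)^2$.*

*(c) With $\{f,g\}:=\nabla_wf^T\nabla_yg-\nabla_yf^T\nabla_wg$ evaluated at $s_1$,*

$$8\,v_j^TG(z)v_j=\{\Delta(z),\log(H_j/H_{j-1})\}.\tag{3.5}$$

*Proof.* For $(w',y')=\Phi(w,y)$ one has $y'^Ty=(y^Ty)(w^Ty)$, and consequently

$$y'^Tdw'=\tfrac12\,d\Big(\frac{y^TBy}{y^Ty}\Big)-w^Tdy.$$

Taking exterior derivatives shows that $\Phi$ is symplectic. For $S_t$ this is clear.

(a) For a solution $f$ of (3.3), set

$$W_j:=\beta_j(f_{j-1}v_j-f_jv_{j-1}),\qquad I_j:=W_j^TGW_j-\beta_jf_{j-1}f_j.$$

The two recurrences give $W_{j+1}=W_j-f_j(zI-B)v_j$. By the definition of $\alpha_j$,

$$W_{j+1}^TGW_{j+1}-W_j^TGW_j=(z-\alpha_j)f_j^2-2\beta_jf_{j-1}f_j=\beta_{j+1}f_jf_{j+1}-\beta_jf_{j-1}f_j.$$

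Thus $I_j=I_1$.

Now $I_j$ is the quadratic form $cp^2-hpq+aq^2$ of the pair $s_j$, evaluated at $(p,q)=(f_{j-1},\beta_jf_j)$. Each step of (3.3) acts on $(p,q)$ with determinant $1$. Hence the discriminant $\Delta$ is preserved, and $\beta_j(\pi_j\chi_{j-1}-\chi_j\pi_{j-1})=1$. For the solution $f_i=\pi_j\chi_i-\chi_j\pi_i$, the identity $I_1=I_j$ is (3.4).

(b) By (3.2), we can write (3.4) as

$$(\chi_j+m\pi_j)\big(a\chi_j+(h-am)\pi_j\big)=z^{-1}+O(z^{-2}).$$

The second factor is $z^{j-1}(1+O(1/z))/t_{j+1}$. Therefore $\chi_j+m\pi_j=t_{j+1}z^{-j}+O(z^{-j-1})$. The coefficient of $z^{-l-1}$ on the left is $\mathcal L(z^l\pi_j)$, which gives the orthonormality. The formula for $H_j$ follows by changing from monomials to the basis $\pi_1,\dots,\pi_j$.

(c) From $\nabla_w\Delta=4hGy-8cGw$ we get $\{\Delta,\log y^Ty\}=8c/y^Ty$. Compose this identity with $\Phi^{j-1}$, which preserves both the bracket and $\Delta$. By (3.1) and (b), the composition turns $y^Ty$ into $H_j/H_{j-1}$ and $c/y^Ty$ into $v_j^TGv_j$. □

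The coefficients of $z^{-1}$ and $z^{-2}$ in $\Delta$ show that

$$\gamma:=w^Ty\qquad\text{and}\qquad w^TBy-(w^Tw)(y^Ty)\tag{3.6}$$

have the same values at all pairs $s_j$.

Suppose that $B$ has simple eigenvalues $\lambda_i$. Then it has eigenvectors $g_i$ with $g_i^Tg_l=\delta_{il}$, and $G(z)=\sum_ig_ig_i^T/(z-\lambda_i)$. The pair $(g_i,g_i)$ is a fixed point of $\Phi$ with all $\beta_j^2=1$. So no $H_j$ or $\beta_j^2$ vanishes identically as a function of $s_1$. By continuity, the formula for $H_j$ in (b) holds as soon as $\beta_1\cdots\beta_{j-1}\neq0$. In particular, $H_1\cdots H_j\ne0$ implies $\beta_1\cdots\beta_j\ne0$.

The double poles of $\Delta$ cancel. Its residue at $\lambda_i$ is a polynomial in $(w,y)$ that equals $4$ at $(g_i,g_i)$. Hence, almost surely, $\Delta$ has a simple pole at every $\lambda_i$.

## 4. On the distance from breakdown

The only quantitative use of randomness is the following estimate, in the manner of Renegar [15] and Demmel [5].

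**Lemma 4.1.** *Let $Z\subset\mathbb C^p$ be the zero set of a nonzero polynomial of degree at most $D$. Let $\zeta$ be uniform in the unit ball, and let $0<\rho\le1/(p(p+1))$. Then*

$$\Pr\big(\operatorname{dist}(\zeta,Z)<\rho\big)\le e^4D(p+1)^2\rho^2.$$

*Proof.* Let $\omega_p(r)$ be the volume of a ball of radius $r$ in $\mathbb C^p$. The $(2p-2)$-dimensional volume of $Z$ in a ball of radius $r$ is at most $D\omega_{p-1}(r)$. It is at least $\omega_{p-1}(r)$ if the center lies on $Z$. These are the classical degree and Lelong bounds [4].

If $\operatorname{dist}(\zeta,Z)<\rho$, the ball of radius $(p+1)\rho$ about $\zeta$ thus contains volume at least $\omega_{p-1}(p\rho)$ of $Z$. Integration over $\zeta$ gives

$$\Pr\big(\operatorname{dist}(\zeta,Z)<\rho\big)\,\omega_p(1)\,\omega_{p-1}(p\rho)\le\omega_p\big((p+1)\rho\big)\,D\,\omega_{p-1}(1+1/p),$$

and the assertion follows. □

We apply the lemma to the following polynomial in $\zeta$:

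$$\operatorname{disc}\big(\det(zI-B)\big)\cdot\det[w,Bw,\dots,B^{n-1}w]\cdot w^Ty\cdot H_1\cdots H_{K+1}.\tag{4.1}$$

No factor vanishes identically, and the degree is at most $N^C$. Hence, for some $\rho=N^{-C}$, the following holds with probability at least $1-\delta$:

- the polynomial (4.1) has no zero at distance less than $\rho$ from $\zeta$;
- $\Delta$ has a pole at every $\lambda_i$.

*We fix such a $\zeta$ until the end of Section 6.* We take $C_1$ so large that $\eta\le\varepsilon^2/24$.

The next lemma is a diagonal version, for complex symmetric matrices, of the spectral regularization in [2].

**Lemma 4.2.** *With $\varrho:=\varepsilon\rho/8$ and $M:=(4n/\varrho)^3\le N^C$,*

$$|\lambda_i-\lambda_j|\ge1/M\quad(i\ne j),\qquad\|g_i\|\le M,\qquad|g_i^Tw|\ge\eta\rho.$$

*Proof.* For $\|d\|<\varrho$, the matrix $B+\operatorname{diag}(d)$ has simple eigenvalues of modulus at most $2$. They are holomorphic in $d$, and so are the projectors $P_i=g_ig_i^T$. Since $\partial\lambda_i/\partial d_l=g_{il}^2$, Cauchy's estimate gives $\|P_i\|=\|g_i\|^2\le4n/\varrho$ for $\|d\|<\varrho/2$. A second application gives $\|\partial P_i/\partial d_l\|\le8n/\varrho^2$ at $d=0$.

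Let $\kappa=|\lambda_i-\lambda_j|$ at $d=0$. Differentiating the eigenvalue equation for $P_i$ yields

$$g_{il}g_{jl}=(\lambda_i-\lambda_j)\,g_j^T(\partial P_i/\partial d_l)\,g_i,\qquad\text{so}\qquad|g_{il}g_{jl}|\le32n^2\kappa/\varrho^3.$$

Cauchy's estimate for the holomorphic function $(\lambda_i-\lambda_j)^{1/2}$ yields $|g_{il}^2-g_{jl}^2|\le4\sqrt\kappa/\varrho$. Choose $l$ with $|g_{il}|^2\ge1/n$. Then

$$1/n\le|g_{il}g_{jl}|+|g_{il}^2-g_{jl}^2|\le32n^2\kappa/\varrho^3+4\sqrt\kappa/\varrho,$$

which forces $\kappa\ge1/M$.

Finally, $\|g_i\|\ge1$. If $|g_i^Tw|<\eta\rho$, a change of $w$ by less than $\eta\rho$ would make $g_i^Tw$ vanish, and with it the second factor in (4.1). □

**Lemma 4.3.** *Keep $B$ fixed and start the recursion from any pair $s$ with $\|s-s_1\|<\eta\rho/2$. Then, for $1\le j\le K+1$, there is no breakdown, and*

$$\|\nabla\log H_j\|,\quad\|v_j\|,\quad|\alpha_j|,\quad|\beta_j|,\quad|\beta_j|^{-1}\ \le\ \eta^{-C}.$$

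*Proof.* Neither $H_j$ nor $w^Ty$ vanishes at distance less than $\eta\rho/2$ from $s$. Factoring $H_j$ on complex lines through $s$ gives $\|\nabla\log H_j\|\le4j^2/(\eta\rho)$.

On the circle $|z-\lambda_i|=1/(2M)$ we have $\|G\|\le2nM^3$, and so $\|\nabla\Delta(z)\|\le N^C$. By (3.5), $|v_j^TGv_j|\le\eta^{-C}$ on this circle. The residue $(g_i^Tv_j)^2$ obeys a bound of the same form, and hence so does $v_j=\sum_i(g_i^Tv_j)g_i$.

Since $\|y\|\ge1/2$, we have $|\gamma|\ge\eta\rho/4$. By (3.6),

$$\gamma=\beta_jv_{j-1}^Tv_j,\qquad\alpha_j=v_j^TBv_j-2\gamma,\qquad|\beta_j^2-\beta_jv_{j-1}^TBv_j|\le C\quad(j\ge2).$$

Together with $|\beta_1|\le\|y\|$, these relations give the remaining bounds. □

## 5. The measure behind the recursion

The vectors $v_j$ are not mutually orthogonal, so Lemma 4.3 does not by itself imply convergence. For that we need bounds on the polynomials $\pi_j$. They rest on the following lemma.

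**Lemma 5.1.** *Let $R>5$, $\vartheta:=4/(R-1)$, and $0<P\le Q$. Let $E$ be holomorphic on the closed annulus $1/R\le|t|\le R$, with $|E(t)|\le Q$ and $|E(t)E(1/t)|\le P^2$ there. Then $|E(t)|\le P^{1-\vartheta}Q^\vartheta$ for $|t|=1$.*

*Proof.* Let $U\ge0$ be the harmonic function on the annulus with boundary values $\log Q-\log\max(|E|,P^2/Q)$. By subharmonicity, $\log|E|\le\log Q-U$. On the boundary, $U(t)+U(1/t)\ge2\log(Q/P)$.

Let $U_l(r)$ be the $l$th Fourier coefficient of $U$ on $|t|=r$. Harmonicity gives

$$U_l(1)=\frac{U_l(R)+U_l(1/R)}{R^l+R^{-l}},\qquad l\in\mathbb Z.$$

For $l=0$, this shows $U_0(1)\ge\log(Q/P)$. Since $|U_l(r)|\le U_0(r)$, it also shows $|U_l(1)|\le2R^{-|l|}U_0(1)$. Summing over $l\neq0$, we obtain $U\ge(1-\vartheta)\log(Q/P)$ on the unit circle. □

Set

$$\ell_0:=40nM^2\eta,\qquad\ell_1:=\rho^2/(4nM^3).$$

We now fix $C_1$ so large that, in addition, $\ell_0\le\varepsilon/8$ and $R:=\ell_1/\ell_0\ge4K+5$.

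**Theorem 5.2.** *There are segments $\Gamma_i=[\lambda_i,\lambda_i']$ of length less than $\ell_0$ and a complex measure $\mu$ on $\Gamma:=\bigcup_i\Gamma_i$ such that $m(z)=\int d\mu(\lambda)/(z-\lambda)$, $\mathcal L(f)=\int f\,d\mu$, and*

$$\int|\pi_j|^2\,d|\mu|\le\eta^{-C},\qquad j=1,\dots,K+1.\tag{5.1}$$

*Moreover, $|m(z)|\le2|c(z)|$ if $\min_i|z-\lambda_i|\ge\ell_0$.*

*Proof.* We first locate the singularities of $m$. If $\min_i|z-\lambda_i|\ge\ell_0$, then $\|G\|\le1/(40\eta)$. As $\|w\|\le\eta$ and $\|y\|\le2$, it follows that $|h-1|\le1/10$ and $|\Delta-1|<1/4$. By the argument principle, $\Delta$ has exactly one zero $\lambda_i'$ in each disk $|z-\lambda_i|<\ell_0$. Therefore

$$\Delta(z)=\prod_{i=1}^n\frac{z-\lambda_i'}{z-\lambda_i}.$$

Let $\sqrt\Delta$ be the branch off $\Gamma$ that equals $1$ at infinity. Outside these disks, $m=2c/(h+\sqrt\Delta)$ is holomorphic and satisfies $|m|\le2|c|$.

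Next, fix $i$ and consider the larger disk $|z-\lambda_i|\le\ell_1$. Its distance from the other eigenvalues is at least $1/(2M)$. The function $\tilde a:=(z-\lambda_i)a$ is holomorphic there. By Lemma 4.2,

$$|\tilde a|\ge|g_i^Tw|^2-2nM^3\eta^2\ell_1\ge\eta^2\rho^2/2.$$

Furthermore,

$$Y:=(z-\lambda_i)\sqrt\Delta=\big((z-\lambda_i)(z-\lambda_i')\big)^{1/2}\,W(z),$$

where $W$ is holomorphic on the disk, and $1/2\le|W|\le2$ because $2nM\ell_0\le1/2$. Hence $m=((z-\lambda_i)h-Y)/(2\tilde a)$ is holomorphic and bounded on the disk with $\Gamma_i$ removed. Shrinking the contour in Cauchy's formula onto $\Gamma$, we obtain the measure $\mu$, with

$$d|\mu|=\frac{|Y|}{2\pi|\tilde a|}\,|dz|\qquad\text{on }\Gamma_i.\tag{5.2}$$

It remains to prove (5.1). The function $F:=(z-\lambda_i)(2a\chi_j+h\pi_j)$ is holomorphic on the disk, and (3.4) becomes

$$(F+Y\pi_j)(F-Y\pi_j)=4\tilde a\,(z-\lambda_i)\,v_j^TGv_j.\tag{5.3}$$

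By Lemmas 4.2 and 4.3, the right-hand side is bounded on the disk by $P^2$, with $P=\eta^{-C}$. For the individual factors, the recurrence (3.3) and Lemma 4.3 give the crude bound $Q=\eta^{-C(K+1)}\ge P$.

Substitute

$$z=\frac{\lambda_i+\lambda_i'}2+\frac{\lambda_i'-\lambda_i}4\Big(t+\frac1t\Big).$$

The annulus $1/R\le|t|\le R$ is mapped into the disk, and the unit circle onto $\Gamma_i$. The function

$$E(t):=F(z)+\frac{\lambda_i'-\lambda_i}4\Big(t-\frac1t\Big)W(z)\pi_j(z)$$

is holomorphic on the annulus, and $E(t)$, $E(1/t)$ are the two factors in (5.3). Since $\vartheta\le1/(K+1)$, Lemma 5.1 gives $|E|\le\eta^{-C}$ on the unit circle.

Thus $|Y\pi_j|=|E(t)-E(1/t)|/2\le\eta^{-C}$ on $\Gamma_i$. By (5.2),

$$\int_{\Gamma_i}|\pi_j|^2\,d|\mu|\le\eta^{-C}\int_{\Gamma_i}\frac{|dz|}{|Y|}\le2\pi\eta^{-C}.$$

Summation over $i$ completes the proof. □

## 6. Proof of Theorem 2.2

### 6.1. The exact iterates

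Let $\|\cdot\|_\mu$ be the norm of $L^2(|\mu|)$. If $f=\sum_{j=1}^{K+1}\xi_j\pi_j$, then $\xi_j=\int f\pi_j\,d\mu$. By (5.1),

$$\eta^{C}\|f\|_\mu\le\|\xi\|\le\eta^{-C}\|f\|_\mu.\tag{6.1}$$

The case $j=1$ of (5.1) also gives $|\mu|(\Gamma)\le\eta^{-C}$.

For $\xi\in\mathbb C^k$, set $f_\xi:=\sum_{j\le k}\xi_j\pi_j$. By (3.3), the polynomial $\lambda f_\xi(\lambda)$ has the coefficient vector $\tilde T_k\xi$. Hence $1-\lambda f_\xi(\lambda)$ has the coefficient vector $\beta_1e_1-\tilde T_k\xi$. Let $\theta_k$ be the minimum in (2.1). Then (6.1) yields

$$\eta^C\theta_k\le\min_{q\in\Pi_k,\ q(0)=1}\|q\|_\mu\le\eta^{-C}\theta_k.\tag{6.2}$$

The middle term is the MR residual norm for multiplication by $\lambda$ on $L^2(|\mu|)$, with right-hand side $1$. So (6.2) is the counterpart of [6, Theorem 4.4] for general $A$.

Since $\|B-A\|\le\varepsilon/8$ and $\ell_0\le\varepsilon/8$, we have $\Gamma\subset\Lambda_{\varepsilon/4}(A)$. In particular, $|\lambda|\ge3\varepsilon/4$ on $\Gamma$. From (6.1) and (6.2) we conclude that

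$$\theta_k\le\eta^{-C}E_k(\Lambda_\varepsilon(A)),\qquad\sigma_{\min}(\tilde T_k)\ge\eta^C.\tag{6.3}$$

The vector recurrence reads $BV_k=V_{k+1}\tilde T_k+\beta_1we_1^T$. Therefore

$$y-Bx_k=V_{k+1}(\beta_1e_1-\tilde T_kz_k)-\beta_1(z_k)_1\,w.$$

With $q(\lambda):=1-\lambda f_{z_k}(\lambda)$, we have $\|q\|_\mu\le\eta^{-C}\theta_k$ and

$$\beta_1(z_k)_1=\int f_{z_k}\,d\mu=-m(0)-\int\frac{q(\lambda)}\lambda\,d\mu(\lambda).$$

Here $|m(0)|\le2\|y\|^2\|B^{-1}\|\le3/\varepsilon$ by Theorem 5.2. Using $\|w\|\le\eta\le\varepsilon^2/24$, we obtain

$$\|y-Bx_k\|\le\eta^{-C}\theta_k+\varepsilon/8.$$

Finally, $b-Ax_k=(y-Bx_k)+(b-y)+(B-A)x_k$ and $\|x_k\|\le\|A^{-1}\|(1+\|b-Ax_k\|)$. Since $\varepsilon\le\varepsilon\|A^{-1}\|\le1$, it follows that

$$\|b-Ax_k\|\le\eta^{-C}E_k(\Lambda_\varepsilon(A))+\tfrac37\,\varepsilon\|A^{-1}\|.\tag{6.4}$$

### 6.2. Rounding errors

It suffices to show that $\|\hat x_k-x_k\|\le\varepsilon/2$. The signs of the square roots affect neither $x_k$ nor the preceding bounds. We choose them successively so that $\beta_j$ is the root closest to $\hat\beta_j$.

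Let $\Psi_j$ be the corresponding local branch of the step $s\mapsto S_\beta\Phi(s)$, $\beta=(y^Ty)^{1/2}$, near $s_j$. By Lemma 4.3, it is holomorphic on a ball of radius $\eta^C$ about $s_j$, with second derivatives at most $\eta^{-C}$. As long as $\hat s_j$ lies in this ball,

$$\|\hat s_{j+1}-\Psi_j(\hat s_j)\|\le\eta^{-C}\mathsf u.\tag{6.5}$$

Also $\|\hat s_1-s_1\|\le C\mathsf u$. Let $J_j$ be the Jacobian of $\Psi_j$ at $s_j$. We claim that

$$\|J_{j-1}\cdots J_i\|\le\eta^{-C},\qquad1\le i<j\le K+1.\tag{6.6}$$

On the ball of Lemma 4.3, the pair $s_j(s)$ is a holomorphic function of the starting pair $s$ and is bounded by $\eta^{-C}$. Cauchy's estimate gives (6.6) for $i=1$.

For $i\ge2$, let $X_i$ be the Jacobian at $s_1$ of the map

$$s\mapsto S_{t_i(s_1)}\Phi^{i-1}(s)=S_{t_i(s_1)/t_i(s)}\,s_i(s).$$

The left-hand expression shows that $X_i$ is symplectic, so $\|X_i^{-1}\|=\|X_i\|$. The right-hand expression, with $t_i^2=H_{i-1}/H_{i-2}$ and Lemma 4.3, shows that $\|X_i\|\le\eta^{-C}$. Since $\Psi_i\circ S_t=\Psi_i$ for $t$ near $1$,

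$$J_{j-1}\cdots J_i=J_{j-1}\cdots J_1X_i^{-1}.$$

This proves (6.6).

Set $\epsilon_j:=\|\hat s_j-s_j\|$ and $\epsilon_0:=0$. Taylor's formula, (6.5), and (6.6) give

$$\epsilon_j\le D\sum_{i=1}^j(\mathsf u+\epsilon_{i-1}^2),\qquad D=\eta^{-C}.$$

If $C_2$ is large enough, induction shows that $\epsilon_j\le2(K+1)D\mathsf u\le\sqrt{\mathsf u}$ and that $\hat s_j$ stays in the required ball. Hence $\hat v_j,\hat\alpha_j,\hat\beta_j$ have errors at most $\eta^{-C}\mathsf u$. In particular, $\hat\beta_j\ne0$, so all rotations are defined.

Givens QR factorization is backward stable [9, Sections 3.6 and 19.6]. Thus $\hat R_k$ and $\hat\tau=(\hat\tau_1,\dots,\hat\tau_k)^T$ arise by an exact unitary transformation from data within $\eta^{-C}\mathsf u$ of $[\tilde T_k,\ \beta_1e_1]$. By (6.3) and the normal equations, for large $C_2$,

$$\|\hat R_k^{-1}\|\le\eta^{-C},\qquad\|\hat R_k^{-1}\hat\tau-z_k\|\le\eta^{-C}\mathsf u.$$

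The computed matrix $\hat P_k=[\hat p_1\ \cdots\ \hat p_k]$ satisfies

$$\|\hat P_k\hat R_k-V_k\|\le\eta^{-C}\mathsf u\,(1+\|\hat P_k\|).$$

This implies first $\|\hat P_k\|\le\eta^{-C}$, and then $\|\hat P_k\hat\tau-V_kz_k\|\le\eta^{-C}\mathsf u$. Accumulating $\hat x_k$ adds an error of the same form. Hence $\|\hat x_k-x_k\|\le\eta^{-C}\mathsf u\le\varepsilon/2$ for large $C_2$. With (6.4), this proves Theorem 2.2. □

## 7. MR for the equivalent real system versus CGNR

In this section, the arithmetic is exact and $x_0=0$. One alternative to QMR is to apply the MR method to the real symmetric system

$$\begin{bmatrix}\operatorname{Re}A&\operatorname{Im}A\\\operatorname{Im}A&-\operatorname{Re}A\end{bmatrix}\begin{bmatrix}\operatorname{Re}x\\-\operatorname{Im}x\end{bmatrix}=\begin{bmatrix}\operatorname{Re}b\\\operatorname{Im}b\end{bmatrix}.\tag{7.1}$$

Let $A=U\operatorname{diag}(\sigma_j)U^T$ be a Takagi factorization, and write $(U^Hb)_j=b_je^{i\varphi_j}$ with $b_j\ge0$. The matrix in (7.1) has the eigenvalues $\sigma_j$ and $-\sigma_j$. The corresponding components of the right-hand side are $b_j\cos\varphi_j$ and $b_j\sin\varphi_j$.

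If these two components have equal moduli for every $j$, then $k$ steps of MR reproduce $\lfloor k/2\rfloor$ steps of CG for the normal equations (CGNR) [6, Theorem 6.4]. For other right-hand sides, Freund reported approximate agreement as a numerical observation [6, (6.29)]. We now determine how far the residual norms can differ when $b$ is replaced by $e^{i\theta}b$. This replacement merely multiplies the solution by $e^{i\theta}$ and leaves the CGNR residual norms unchanged.

**Theorem 7.1.** *Let $A=A^T$ be nonsingular, $b\in\mathbb C^n$, $k\ge1$, and $r^{CGNR}_{\lfloor k/2\rfloor}\ne0$. Let $\theta$ be uniform on $[0,\pi)$, and let $r_k^{MR}(\theta)$ be the MR residual for (7.1) with $e^{i\theta}b$ in place of $b$. Then*

$$\kappa(\theta):=\|r^{CGNR}_{\lfloor k/2\rfloor}\|\,/\,\|r_k^{MR}(\theta)\|\ge1,$$

*and the following statements hold.*

*(a) $\mathbb E\log\kappa\le\log\sqrt{2(k+1)}$, and $\mathbb E\,\kappa^s\le\big(\tfrac{k+1}2\big)^{s/2}\,\mathbb E|\sin\theta|^{-s}$ for $0<s<1$.*

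*(b) $\Pr(\kappa>t)\le4\sqrt{k+1}/(\pi t)$ for $t>0$.*

*(c) For every odd $k$, there are $A$ and $b$ for which all inequalities in (a) are equalities.*

*Proof.* Set $d=k+1$. The number $\|r_k^{MR}(\theta)\|^2$ is the minimum of

$$\frac12\sum_{j}\sum_\pm b_j^2\big(1\pm\cos(2\theta+2\varphi_j)\big)\,|q(\pm\sigma_j)|^2\tag{7.2}$$

over $q\in\Pi_k$ with $q(0)=1$. If the cosine terms are dropped, the minimizer is even and the minimum is $\|r^{CGNR}_{\lfloor k/2\rfloor}\|^2$. For even $q$ the cosine terms cancel, and so $\kappa\ge1$.

The form without cosines is positive definite on $\Pi_k$, because the CGNR residual is nonzero. Choose an orthonormal basis for it. In this basis,

$$\kappa^{-2}=f_Z(\theta):=\min_{e^Hx=1}\big(\|x\|^2+\operatorname{Re}(e^{2i\theta}x^HZx)\big).$$

Here $e\in\mathbb C^d$ is a unit vector and $Z$ is the compression to $\Pi_k$ of multiplication by $\pm e^{2i\varphi_j}$. Thus $\|Z\|\le1$. By its singular value decomposition, $Z$ is the mean of two unitary matrices $Z_1,Z_2$. Consequently,

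$$\kappa^{-2}\ge\tfrac12(f_{Z_1}+f_{Z_2}).\tag{7.3}$$

Let $f$ be one of the functions $f_{Z_i}$. Diagonalizing $Z_i$, we find

$$\frac1{f(\theta)}=\sum_{j=1}^{d'}\frac{\nu_j}{2\sin^2(\theta-\theta_j)},\qquad d'\le d,\quad\nu_j>0,\quad\sum_j\nu_j=1,$$

with $\theta_j$ distinct modulo $\pi$. Define $\psi(\theta)\in(0,\pi)$ by $\cot\psi=\sum_j\nu_j\cot(\theta-\theta_j)$. Then $1/f=\psi'/(2\sin^2\psi)$. Moreover, $\psi$ maps each of the $d'$ arcs between the points $\theta_j$ increasingly onto $(0,\pi)$.

As a function of $e^{2i\theta}$, $\cot\psi$ extends to a holomorphic map of the unit disk into the lower half-plane. It has real boundary values and takes the value $-i$ at the origin. By the mean value property, $\cot\psi$ has the standard Cauchy distribution, that is, $\psi$ is uniform. (This is the classical lemma of Boole and Löwner.)

Hence, for $\alpha\in(0,\pi)$, the values $p_j(\alpha)$ of $1/\psi'$ at the $d'$ solutions of $\psi=\alpha$ add up to $1$. A change of variables gives

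$$\mathbb E\,\phi(1/f)=\frac1\pi\int_0^\pi\sum_{j=1}^{d'}p_j\,\phi\Big(\frac1{2p_j\sin^2\alpha}\Big)\,d\alpha.\tag{7.4}$$

(a) Let $\phi(x)=\frac12\log x$ or $\phi(x)=x^{s/2}$. These functions are increasing and concave. By Jensen's inequality, (7.4) is at most $\mathbb E\,\phi(d/(2\sin^2\theta))$. Since $x\mapsto\phi(1/x)$ is decreasing and convex, (7.3) transfers this bound to $\mathbb E\,\phi(\kappa^2)$. For the logarithm, we also use $\mathbb E\log|\sin\theta|=-\log2$.

(b) We may assume $\xi:=\sqrt d/t<1$. If $\kappa>t$, then $f_{Z_1}<2/t^2$ by (7.3). By (7.4), this event has probability at most

$$\frac1\pi\int_0^\pi\min\Big(1,\frac{\xi^2}{\sin^2\alpha}\Big)\,d\alpha=\frac2\pi\Big(\arcsin\xi+\xi\sqrt{1-\xi^2}\Big)\le\frac{4\xi}\pi.$$

(c) Let $n=d/2$ and $A=\operatorname{diag}(\sigma_j)$ with distinct $\sigma_j>0$. Let $L_j$ be the Lagrange polynomial for the node $\sigma_j$ among the $d$ nodes $\pm\sigma_1,\dots,\pm\sigma_n$. Choose $b_j=|L_j(0)|$ and $\varphi_j=\pi j/d$. Minimizing (7.2) in terms of the nodal values gives

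$$\|r_k^{MR}(\theta)\|^{-2}=\sum_{j=1}^{d}\sin^{-2}(\theta+\pi j/d)=\frac{d^2}{\sin^2(d\theta)},\qquad\|r^{CGNR}_{\lfloor k/2\rfloor}\|^{-2}=2d.$$

Thus $\kappa^2=d/(2\sin^2(d\theta))$, which yields equality in (a). □

## 8. Concluding remarks

Theorem 2.2 gives a QMR method an a priori residual bound for all nonsingular complex symmetric matrices, with rounding errors included. The bound is the pseudospectral estimate for the MR method, not the MR residual of the particular system. The exponents produced by the proof are large, and we have not optimized them, so the theorem does not certify double precision for problems of practical size. The proof uses the nonzero vector $v_0$ in an essential way and gives no floating-point bound for the original choice $v_0=0$.

Theorem 7.1 shows that, once the phase of $b$ is random, the real symmetric formulation improves the CGNR residual only by a factor of order $\sqrt k$ with high probability. This makes Freund's warning against that formulation quantitative for every matrix and right-hand side.
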